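# Exactness of Tweedie Moment Projected Diffusions for Non-Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained diffusion models are often conditioned on linear observations by treating the denoising distribution as Gaussian. The moment-matched form of this idea, Tweedie Moment Projected Diffusion (TMPD), is known to be accurate for nearly Gaussian priors. We determine when it samples the posterior in general. For a bounded number of measurements, its error is bounded above and below, independently of the signal dimension $d_x$, in terms of the variance of one matrix computed from unconditional runs. For random measurements of a prior with no dominant principal component, TMPD is asymptotically exact at all noise levels if and only if the norm of the signal concentrates and the denoising process has no phase transition. We further show that (i) when this condition fails, every guidance that is affine in the observation has non-vanishing score error, (ii) the condition holds for every translation-invariant pure phase of a bounded planar Markov random field, at any temperature, and (iii) TMPD is asymptotically exact for all isotropic log-concave priors with $o(\sqrt{d_x})$ random measurements, and this threshold is sharp.

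## 1 Introduction

A diffusion model trained on clean signals can serve as the prior in any inverse problem with a known likelihood. Sampling the posterior then requires the score of a smoothed likelihood, and the task is intractable in the worst case (Gupta et al., 2024; Bruna and Han, 2024). Practical methods replace the law of the clean signal given the noisy one by something simpler. DPS uses a point mass (Chung et al., 2023), and ΠGDM uses an isotropic Gaussian (Song et al., 2023). TMPD uses the Gaussian with the correct mean and covariance (Boys et al., 2024; see also Finzi et al., 2023; Rozet et al., 2024). Boys et al. proved that TMPD is exact for Gaussian priors, and bounded its error when the prior has a bounded density with respect to a Gaussian. Their bound vanishes only as that density tends to one. It leaves open whether TMPD is a posterior sampler for any prior that is far from Gaussian.

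This paper gives a necessary and sufficient condition. Integrate the squared Tweedie covariance along an unconditional run and project the result onto the measurement space. The error of TMPD vanishes at all noise levels exactly when this matrix concentrates. The necessity concerns the final sample, so errors made at different times cannot cancel.

As an illustration, take the uniform laws on $\{\pm1\}^{d_x}$ and on $\{\pm\sqrt{d_x}\,e_i\}_{i\le d_x}$. They lie on the same sphere, have the same mean and covariance, and are singular with respect to every Gaussian. Their random projections have the same Gaussian limit. With a fixed number of random measurements, TMPD is asymptotically exact for the first prior and fails for the second.

Section 2 fixes notation and Section 3 derives the basic identities. Section 4 states the guarantees, Section 5 compares them with earlier work, and Section 6 applies them to mixtures and image priors. All proofs are in the appendices.

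## 2 Technical Background

Let $x\sim p_{\rm data}$ take values in $\mathbb R^{d_x}$. We assume $\mathbb E|x|^{16}<\infty$ and, after a translation, $\mathbb Ex=0$. No density is required. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Given a forward kernel $\mathcal N(\sqrt{\alpha_t}\,x,v_tI)$, put $s=\alpha_t/v_t$ and $\theta_s=\sqrt{\alpha_t}\,x_t/v_t$. Both the variance preserving and the variance exploding process become
$$\theta_s=sx+B_s,\qquad s\ge0,$$
where $B$ is a Brownian motion independent of $x$. Let $\mathcal F_s$ be the filtration of $\theta$ and $P$ its path law. Given $\mathcal F_s$, the law of $x$ is proportional to $e^{\theta_s\cdot x-s|x|^2/2}p_{\rm data}(dx)$. Its mean $m_s$ and covariance $C_s$ are the two Tweedie moments. They satisfy the standard equations of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022):
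$$d\theta_s=m_s\,ds+dW_s,\qquad dm_s=C_s\,dW_s,\qquad dC_s=\sum_i\partial_{\theta_i}C_s\,dW_s^i-C_s^2\,ds. \tag{1}$$
Here $W$ is an $\mathcal F_s$-Brownian motion. The first equation is the reverse SDE started at infinite noise, and its output is $\lim\theta_s/s=\lim m_s=x$.

### 2.1 Conditional sampling for the linear inverse problem

We observe
$$y=Hx+\sigma w,\qquad w\sim\mathcal N(0,I_{d_y}).$$
The conditional path law $P^y$ has density $\mathcal L^y=p(y|x)/p(y)$ with respect to $P$.

A *guidance* is a drift $f_s$, depending on $y$ and on the past of the path, that is added to $m_s$. By Girsanov's theorem, the guided runs with $\int|f_s|^2ds<\infty$ have law
$$Q_f^y=\mathcal E_f^y\,P,\qquad \mathcal E_f^y=\exp\Big(\int_0^\infty f_s\cdot dW_s-\frac12\int_0^\infty|f_s|^2ds\Big).$$
We take this as the definition of the sampler. If $Q_f^y$ has mass less than one, the missing runs may return anything.

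We call $f$ *affine* if $f_s=a_s+A_sy$ with $a_s,A_s$ adapted to $\mathcal F_s$, and $\mathbb E\int|f_s|^2ds<\infty$ under the joint law of $(\theta,y)$. ΠGDM, DPS without residual normalisation, and the diagonal variants of TMPD all have this form. TMPD itself is
$$f_s^\star=C_sH^\top S_s^{-1}(y-Hm_s),\qquad S_s=\sigma^2I+HC_sH^\top .$$

We use two measures of error, both averaged over $y\sim p(y)$:
$$\mathcal K(f)=\mathbb E_y\,\mathrm{KL}(P^y\,\|\,Q_f^y),\qquad \varepsilon(\sigma)=\mathbb E_y\,\big\|p_{\rm data}(\cdot|y)-q^y\big\|_{\rm TV},$$
where $q^y$ is the law of the TMPD output. The first is half the integrated squared error of the conditional drift. The second concerns only the final sample. Pinsker's inequality gives $\varepsilon(\sigma)^2\le\mathcal K(f^\star)/2$.

## 3 The Integrated Tweedie Covariance

### 3.1 Moment identities

Let $\Gamma_s=\int_0^sC_r^2\,dr$ be the quadratic variation of the denoiser, and let $\Gamma=\Gamma_\infty$. In measurement space, write
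$$X=Hx,\qquad M_s=Hm_s,\qquad c_s=HC_sH^\top,\qquad G_s=H\Gamma_sH^\top,\qquad G=G_\infty .$$
The central quantity is
$$\Delta=\mathbb E\|G-\mathbb EG\|_F^2 .$$
It does not involve $y$ or $\sigma$, and it can be estimated from unconditional runs.

**Proposition 1 (Moment identities).** *We have $c_s=\mathbb E[G-G_s|\mathcal F_s]$, and in particular $\mathbb EG=c_0$. Moreover,*
$$\mathbb E\|G\|_F^2=2\,\mathbb E\!\int\!\operatorname{tr}(c_s\,dG_s),\qquad \mathbb E[X^\top GX]=\mathbb E\!\int\! M_s^\top dG_sM_s+\mathbb E\!\int\!\operatorname{tr}(c_s\,dG_s). \tag{2}$$
*With $V=\int dG_s\,M_s-\int c_s\,dM_s$,*
$$\Delta=\mathbb E[X^\top(G-c_0)X]-\mathbb E[X\cdot V]. \tag{3}$$

See Appendix A.1 for a proof. The right side of (3) depends on $G$ and $V$ only through their conditional means given $x$. These turn out to be the coefficients of $\sigma^{-2}$ and $\sigma^{-3}$ in the error of the output density. The law of the output therefore determines $\Delta$.

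### 3.2 The error of moment projection

**Proposition 2 (Error identity).** *Let $T_s^i=H(\partial_{\theta_i}C_s)H^\top$, and let $\mathcal D$ be the KL divergence of the law of $y$ from $\mathcal N(0,S_0)$. Then*
$$\mathcal K(f^\star)+\mathcal D=\frac14\,\mathbb E\int_0^\infty\sum_i\big\|S_s^{-1/2}T_s^iS_s^{-1/2}\big\|_F^2\,ds\le\frac{\Delta}{4\sigma^4}. \tag{4}$$
*Every affine guidance satisfies*
$$\mathcal K(f)=\mathcal K(f^\star)+\frac12\,\mathbb E\int_0^\infty|f_s-f_s^\star|^2ds. \tag{5}$$

See Appendix A.2 for a proof. By (5), TMPD is the best affine guidance for every prior. Running TMPD with a learned denoiser and its Jacobian also gives an affine drift. So (5) accounts for learning error too, measured along the unconditional forward process.

## 4 Theoretical Guarantees

The first result applies to an arbitrary prior and an arbitrary deterministic operator.

**Theorem 1 (General data distribution).**

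*(i) For all $d_x,d_y,H$ and $\sigma$, we have $\varepsilon(\sigma)\le\sqrt{\Delta/8}\,/\sigma^2$.*

*(ii) If $\mathbb E|Hx|^{16}\le A$, there is a constant $K$, depending only on $d_y$ and $A$, such that*
$$\varepsilon(\sigma)\ \ge\ \frac{\Delta^2}{K\sigma^3}-\frac1{\sigma^4}\qquad\text{for all }\sigma\ge1 .$$

*(iii) If also $\Delta\ge\Delta_0>0$, then at every noise level $\sigma>0$ every affine guidance has $\mathcal K(f)\ge c$, where $c>0$ depends only on $d_y,A,\Delta_0$ and $\sigma$.*

See Appendix B.1 for a proof. One consequence is a converse to the Gaussian exactness result of Boys et al. If $H$ is injective and TMPD returns the exact posterior at every noise level, then $\Delta=0$. Hence $\mathcal D=0$ by (4), and the prior is Gaussian.

In high dimension, far more priors are asymptotically exact. We call $H$ *Gaussian* if its entries are independent $\mathcal N(0,1/d_x)$ variables, independent of $x$.

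**Theorem 2 (Random measurements).** *Fix $d_y$, let $H$ be Gaussian and let $d_x\to\infty$. Suppose that $\mathbb E|x|^{16}=O(d_x^8)$ and $\|C_0\|=o(d_x)$. The following are equivalent.*

*(a) $\mathbb E_H\,\varepsilon(\sigma)\to0$ for every $\sigma>0$.*

*(b) For some $\sigma>0$, some affine guidance has $\mathbb E_H\,\mathcal K(f)\to0$.*

*(c) In probability,*
$$\frac{|x|^2-\mathbb E|x|^2}{d_x}\to0\qquad\text{and}\qquad \sup_{s\ge0}\frac{\|C_s\|}{d_x}\to0 .$$

See Appendix B.2 for a proof. The bound $\sup_s\|C_s\|=O_{\mathbb P}(d_x)$ holds automatically, so (c) asks for any improvement on it along a typical run. If there is none, then at some moment the noisy signal has macroscopically different explanations of comparable probability. This is what we mean by a *phase transition*.

We next let the number of measurements grow.

**Theorem 3 (Number of measurements).**

*(i) There is a universal $K$ such that, for every isotropic log-concave prior and Gaussian $H$,*
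$$\mathbb E_H\,\mathcal K(f^\star)\le\frac K{\sigma^4}\Big(\frac{d_y^2}{d_x}+\frac{d_y}{\sqrt{d_x}}\Big).$$

*(ii) Let $p_{\rm data}=\pi^{\otimes d_x}$, where $\pi$ is a fixed strongly log-concave law on $\mathbb R$ with mean $0$, variance $1$ and third moment $\kappa\ne0$. Suppose that $\|H\|\le3$ and that all squared column norms of $H$ are within a factor $2$ of $d_y/d_x$. If $\sigma\to\infty$ and $\sqrt{d_x}\ll d_y/\sigma^2\le d_x^{2/3}$, then $\varepsilon(\sigma)\to1$.*

See Appendix B.3 for a proof. Gaussian matrices with $\sqrt{d_x}\le d_y\le d_x$ meet the hypothesis on $H$ in (ii) with probability tending to one. For the priors in (ii), it follows that
$$\sup_{\sigma\ge1}\mathbb E_H\,\varepsilon(\sigma)\ \to\ \begin{cases}0&\text{if }d_y\ll\sqrt{d_x},\\ 1&\text{if }\sqrt{d_x}\ll d_y\le d_x .\end{cases}$$
The same threshold holds for the deterministic operators in (ii), such as normalised block averaging in super-resolution. Indeed, for an i.i.d. prior, $\Delta=\operatorname{Var}(\Gamma_{11})\sum_i|He_i|^4$.

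## 5 Related Work

The closest result is Theorem 1 of Boys et al. (2024). It is an upper bound for each fixed $y$, and it tends to zero as the prior tends to a Gaussian. Our bounds average over $y$, are two-sided, and tend to zero for priors that remain singular with respect to every Gaussian.

Other analyses of approximate guidance include the Feynman–Kac representation of the DPS bias by Porteous et al. (2026), the finite-sample study of moment-matching samplers by Burns and Fridovich-Keil (2026), and the Gaussian-moment comparisons of Meng (2026). We know of no earlier necessary and sufficient condition for exactness.

Different algorithms have guarantees under a susceptibility bound (Bruna and Han, 2024), under global or local log-concavity (Xun et al., 2025), or for product priors (Montanari and Wu, 2023; Lee et al., 2026). Phase transitions along diffusion paths were studied by Biroli et al. (2024) and Ghio et al. (2024).

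Several of our tools come from elsewhere. Proposition 2 follows the classical link between information and causal estimation (Duncan, 1970). Eldan, Mikulincer and Zhai (2020) used concentration of a quadratic variation to prove central limit theorems. Gaussian limits of random projections were studied by Diaconis and Freedman (1984) and, with side information, by Reeves (2017). The example in Section 1 shows that a Gaussian limit for $Hx$ does not make TMPD exact. Theorem 4 below adapts the rounding argument of Aizenman and Wehr (1990), in the multiscale form of Dario, Harel and Peled (2024), to the denoising posterior.

## 6 Examples

### 6.1 Mixtures and finite data sets

The mixture benchmark of Boys et al. has $d_y\le4$, a random operator, and component means at distance of order $\sqrt{d_x}$. There $Hx$ remains a non-Gaussian mixture as $d_x$ grows. By (4), $\Delta$ does not tend to zero, so the lower bounds of Theorem 1 apply. This agrees with their reported errors, which do not decrease with $d_x$.

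Now take a prior on the sphere of radius $\sqrt{d_x}$ whose atoms have mass below $1/2$ and lie at least $a\sqrt{d_x}$ apart. The conditional mass of the true atom $x$ is continuous in $s$ and tends to one, so it equals $1/2$ at some time. At that time the conditional variance in the direction of $x$ is at least $a^4d_x/16$. Condition (c) therefore fails for a model that has memorised a well-separated data set, and for the second prior of Section 1. For the first prior of Section 1, $\|C_s\|\le1$ and (c) holds.

### 6.2 Markov random field priors for images

Let $\mu$ be a law on $[-1,1]^{\mathbb Z^2}$ with the following property, for some $\beta<\infty$.

**(B)** For every square $B$ of side $r$, the conditional law of $x_B$ given all other pixels has density between $e^{-\beta r}$ and $e^{\beta r}$ with respect to the marginal law $\mu_B$.

Every Gibbs measure with a bounded finite-range interaction satisfies (B), because only $O(r)$ interaction terms cross the boundary of $B$.

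**Theorem 4 (Planar random fields).** *Suppose that $\mu$ satisfies (B), is translation invariant and has a trivial tail $\sigma$-field. Let $p_{\rm data}$ be its centred marginal on a square with $d_x$ pixels. Then condition (c) holds. Hence $\mathbb E_H\,\varepsilon(\sigma)\to0$ for Gaussian $H$ and every fixed $d_y$ and $\sigma$.*

See Appendix C for a proof. There is no restriction on the strength of the interaction and no assumed mixing rate. For example, the theorem covers the plus phase of the Ising model at every temperature, including the critical one.

## 7 Discussion, limitations and future work

For a bounded number of measurements, concentration of the integrated Tweedie covariance decides whether TMPD samples the posterior. Strongly non-Gaussian local structure is harmless under random measurements. For priors without dominant principal components, the only obstructions are a fluctuating norm and a macroscopic choice between modes during denoising.

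The results concern the continuous-time sampler and average over the observation. The lower bounds on the output are proved at large noise. At an arbitrary fixed noise level, Theorem 1(iii) bounds only the path error from below. Theorem 4 gives no useful rate. Natural next questions are an output lower bound at every noise level and a description of the bias when $d_y$ is proportional to $d_x$.

## A Proofs for Section 3

In the appendices, $n=d_x$ and unmarked time integrals run over $[0,\infty)$. Put
$$Y=1+\sup_s|M_s|+\sup_s\|c_s\|^{1/2}+(\operatorname{tr}G)^{1/2}.$$
Since $\|c_s\|\le\mathbb E[|X|^2|\mathcal F_s]$, the Doob and Burkholder–Davis–Gundy inequalities give, with a universal $K$,
$$\mathbb EY^{16}\le K(1+\mathbb E|X|^{16}). \tag{6}$$

### A.1 Proof of Proposition 1

We have $X-M_s=\int_s^\infty HC_r\,dW_r$, so the Itô isometry gives $c_s=\mathbb E[G-G_s|\mathcal F_s]$. Next,
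$$\|G\|_F^2=2\int\operatorname{tr}\big((G-G_s)\,dG_s\big),\qquad X^\top GX=\int\operatorname{tr}(XX^\top dG_s).$$
Conditioning the integrands on $\mathcal F_s$ proves (2). Conditioning and the Itô isometry also give
$$\mathbb E[X\cdot V]=\mathbb E\int M_s^\top dG_sM_s-\mathbb E\int\operatorname{tr}(c_s\,dG_s)=\mathbb E[X^\top GX]-\mathbb E\|G\|_F^2 .$$
Since $\mathbb E[X^\top c_0X]=\|c_0\|_F^2$, this is (3). ∎

### A.2 Proof of Proposition 2

Under the joint law, $dW_s=(x-m_s)\,ds+dB_s$ with $B$ independent of $(x,y)$, and $\mathbb E\log\mathcal L^y=I(x;y)$. So for affine $f$,
$$\mathcal K(f)=I(x;y)-\mathbb E\int\Big(f_s\cdot(x-m_s)-\tfrac12|f_s|^2\Big)ds .$$
Given $\mathcal F_s$, the vector $f_s^\star$ is the least-squares projection of $x-m_s$ onto affine functions of $y$. We may therefore replace $x-m_s$ by $f_s^\star$. This proves (5), and it gives
$$\mathcal K(f^\star)=I(x;y)-\frac12\,\mathbb E\int|f^\star_s|^2ds=I(x;y)-\frac12\,\mathbb E\int\operatorname{tr}(S_s^{-1}dG_s).$$

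By (1) and Proposition 1, $\int_0^s\sum_iT_r^i\,dW_r^i=\mathbb E[G-c_0|\mathcal F_s]$. Hence
$$\Delta=\mathbb EN,\qquad\text{where }N=\int\sum_i\|T_s^i\|_F^2\,ds .$$
Apply Itô's formula to $\log\det S_s$, using $dS_s=\sum_iT_s^i\,dW_s^i-dG_s$ and $S_\infty=\sigma^2I$:
$$\log\det(S_0/\sigma^2)=\mathbb E\int\operatorname{tr}(S_s^{-1}dG_s)+\frac12\,\mathbb E\int\sum_i\|S_s^{-1/2}T_s^iS_s^{-1/2}\|_F^2\,ds .$$
Finally, $I(x;y)=\frac12\log\det(S_0/\sigma^2)-\mathcal D$ and $S_s\succeq\sigma^2I$. Together these give (4). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Part (i) follows from (4) and Pinsker's inequality.

For part (ii), let $\delta=1/\sigma\le1$ and $\eta=\delta y$. Write $\mathcal E=\mathcal E^y_{f^\star}$, $\mathcal L=\mathcal L^y$ and $\zeta_\eta=\log(\mathcal E/\mathcal L)$. Expectations are under $P$ with $\eta$ held fixed. The symbol $\lesssim$ hides constants depending only on $d_y$ and $A$.

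**Linearising the output density.** Apart from a remainder of mass $1-\mathbb E\mathcal E$, the output has density $\mathbb E[\mathcal E|x]$ with respect to the prior. Write
$$\mathcal E-\mathcal L=\mathcal L\zeta_\eta+\mathcal L(e^{\zeta_\eta}-1-\zeta_\eta).$$
The last term is nonnegative, and its mean is $\mathbb E\mathcal E-1+\mathrm{KL}(P^y\|Q^y_{f^\star})$. Therefore
$$\mathbb E\big[\mathcal L\,|\mathbb E[\zeta_\eta|x]|\big]\le2\|p_{\rm data}(\cdot|y)-q^y\|_{\rm TV}+\mathrm{KL}(P^y\|Q^y_{f^\star}).$$
Average over $y$ and use (4). With $\varphi$ the standard Gaussian density,
$$\int\mathbb E\big[\varphi(\eta-\delta X)\,|\mathbb E[\zeta_\eta|x]|\big]\,d\eta\lesssim\varepsilon(\sigma)+\delta^4. \tag{7}$$

**Expanding in $\delta$.** Let $|\eta|\le1$ and $u_s=S_s^{-1}(y-M_s)$. Then $|u_s|\le\delta Y$ and $u_s=\delta\eta-\delta^2M_s-\delta^2c_su_s$. Substituting this relation into itself gives
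$$u_s=\delta\eta-\delta^2M_s-\delta^3c_s\eta+\delta^4c_s(M_s+c_su_s).$$
Insert this into $\log\mathcal E=\int u_s\cdot dM_s-\frac12\int u_s^\top dG_su_s$, and use $2\int M_s\cdot dM_s=|X|^2-\operatorname{tr}G$. With $\ell=\delta\,\eta\cdot X-\delta^2|X|^2/2$, we get
$$\log\mathcal E=\ell+\frac{\delta^2}2(\operatorname{tr}G-\eta^\top G\eta)+\delta^3\,\eta\cdot V+\delta^4R .$$
Here $R$ is the sum of a stochastic integral with quadratic variation $O(Y^{12})$ and a term of size $O(Y^8)$. So $\mathbb ER^2\lesssim1$ by (6).

On the other hand, $\log\mathcal L=\ell-k(\eta)$ with $k(\eta)=\log\mathbb Ee^\ell$. We have $|k(\eta)|\lesssim\delta^2$, because $\ell\le\frac12$ and $|\mathbb E\ell|+\mathbb E\ell^2\lesssim\delta^2$. Hence
$$\zeta_\eta=k(\eta)+\frac{\delta^2}2(\operatorname{tr}G-\eta^\top G\eta)+\delta^3\,\eta\cdot V+\delta^4R,\qquad \mathbb E\zeta_\eta^2\lesssim\delta^4 .$$

**Recovering $\Delta$.** The weight in (7) is bounded below when $|\eta|\le1$ and $|X|\le1/\delta$. Also $\mathbb E[|\zeta_\eta|;\,|X|>1/\delta]\lesssim\delta^4$ by Cauchy–Schwarz. So (7) holds on the unit ball with the weight removed.

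Put $\bar G=\mathbb E[G-c_0|x]$ and $\bar V=\mathbb E[V-\mathbb EV|x]$. Centring a random variable at most doubles its $L^1$ norm, and here it removes $k(\eta)$. Thus
$$\int_{|\eta|\le1}\mathbb E\Big|\frac{\delta^2}2(\operatorname{tr}\bar G-\eta^\top\bar G\eta)+\delta^3\,\eta\cdot\bar V\Big|\,d\eta\lesssim\varepsilon(\sigma)+\delta^4 .$$
The first term is even in $\eta$ and the second is odd, so each obeys this bound separately. The integrals of their absolute values define norms on symmetric matrices and on vectors. By equivalence of norms,
$$\mathbb E\|\bar G\|+\mathbb E|\bar V|\lesssim\varepsilon(\sigma)\delta^{-3}+\delta .$$
By (3), $\Delta=\mathbb E[X^\top\bar GX]-\mathbb E[X\cdot\bar V]$. Cauchy–Schwarz and (6) now give
$$\Delta^2\le2\,\mathbb E\|\bar G\|\;\mathbb E\big[\|\bar G\||X|^4\big]+2\,\mathbb E|\bar V|\;\mathbb E\big[|\bar V||X|^2\big]\lesssim\sigma^3\varepsilon(\sigma)+\sigma^{-1},$$
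which is (ii).

**Part (iii).** Fix $\sigma,d_y$ and $A$. By (5), it suffices to show that $\mathcal K(f^\star)\to0$ along a sequence of problems forces $\Delta\to0$.

Pass to a subsequence along which $X$ converges in law. Then $S_0$ converges, and the densities $p_j$ of $y$ converge locally uniformly to a positive density $p$.

Let $Z=\log(\mathcal L/\mathcal E)$. Since $Z_-\le(e^{-Z}-1)_+$, Pinsker's inequality gives $\mathbb E|Z|\to0$ under the joint law of path and observation. For each path, $Z+\log p_j(y)$ is a polynomial of degree at most two in $y$. Moreover, $p(y|x)$ is bounded below when $X$ and $y$ are bounded.

For any ball we can therefore select paths, and hence quadratic polynomials $q_j$, such that $\log p_j-q_j\to0$ in $L^1$ of that ball. The quadratic polynomials form a closed subspace. So $\log p$ is quadratic and $p$ is Gaussian.

Mutual information is lower semicontinuous under weak convergence. It follows that $\mathcal D=\frac12\log\det(S_0/\sigma^2)-I(X;y)\to0$. With $S_*=\sup_s\|S_s\|$, identity (4) then gives $\mathbb E[N/S_*^2]\to0$. Finally,
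$$\Delta^2\le\mathbb E[N/S_*^2]\;\mathbb E[NS_*^2],$$
and the last factor is bounded by (6) and the Burkholder–Davis–Gundy inequality. ∎

### B.2 Proof of Theorem 2

The variable $\mathbb E[|Hx|^{16}\,|\,H]$ has bounded mean. It is therefore tight, and $\Delta$ is uniformly integrable as a function of $H$. Applying Theorem 1 and (4) conditionally on $H$ shows that each of (a) and (b) is equivalent to $\mathbb E_H\Delta\to0$.

Gaussian fourth moments give
$$\mathbb E_H\Delta=\frac{d_y}{n^2}\operatorname{Var}(\operatorname{tr}\Gamma)+\frac{d_y(d_y+1)}{n^2}\,\mathbb E\|\Gamma-C_0\|_F^2 . \tag{8}$$
Using (2) with $H=I$, define
$$\chi=\frac{\mathbb E\|\Gamma\|_F^2}{n^2}=\frac2{n^2}\int\mathbb E\operatorname{tr}C_s^3\,ds. \tag{9}$$
Since $\|C_0\|_F^2\le\|C_0\|\operatorname{tr}C_0=o(n^2)$, the last term of (8) vanishes if and only if $\chi\to0$.

Let $\lambda_*=\sup_s\|C_s\|/n$. From $C_s\preceq\mathbb E[\Gamma|\mathcal F_s]$ and Doob's inequality, $\mathbb E\lambda_*^2\le4\chi$. Conversely, (9) gives $\chi\le2\,\mathbb E[\lambda_*\operatorname{tr}\Gamma/n]$, and both factors have bounded fourth moments. So $\chi\to0$ if and only if $\lambda_*\to0$ in probability.

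Finally, $|x|^2-\operatorname{tr}\Gamma=2\int m_s\cdot dm_s$. By (2),
$$\mathbb E(|x|^2-\operatorname{tr}\Gamma)^2\le4\,\mathbb E[x^\top\Gamma x]\le4n\big(\chi\,\mathbb E|x|^4\big)^{1/2}. \tag{10}$$
So when $\chi\to0$, the first term of (8) vanishes if and only if $\operatorname{Var}(|x|^2/n)\to0$. By uniform integrability, this is the first condition in (c). ∎

### B.3 Proof of Theorem 3

**Part (i).** We use two results of Klartag and Lehec (2025), the second of which builds on Guan (2024). There are universal $K,c>0$ such that, for every isotropic log-concave prior and every $s>0$,
$$\operatorname{Var}(|x|^2)\le Kn,\qquad \mathbb E\,\#\{\text{eigenvalues of }C_s\text{ that are at least }3\}\le Kn\,e^{-s^{-c}} .$$
The Brascamp–Lieb inequality also gives $C_s\preceq I/s$. Hence $\mathbb E\operatorname{tr}C_s^3=O(n\min(1,s^{-3}))$, and $\chi=O(1/n)$ by (9). Then (10) gives $\operatorname{Var}(\operatorname{tr}\Gamma)=O(n^{3/2})$. The claim follows from (8) and (4).

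**Part (ii): notation.** Constants $K$ now depend only on $\pi$. Squares of vectors are taken entrywise, and $\circ$ is the entrywise product. Put
$$\Omega=H^\top H/\sigma^2,\qquad \omega=\operatorname{diag}\Omega,\qquad \gamma=|\omega|,\qquad \lambda=d_y/(n\sigma^2).$$
The hypotheses give $\|\Omega\|\le9\sigma^{-2}$, $\omega_i\asymp\lambda$, $\gamma^2\asymp n\lambda^2\to\infty$ and $n\lambda^3\le1$. Let
$$b=H^\top y/\sigma^2=\Omega x+z,\qquad z\sim\mathcal N(0,\Omega),\qquad g_0=(I+\Omega)^{-1}b,\qquad a=b^2-\omega .$$
The coordinates of $b$, $z$ and $g_0$ are sub-Gaussian with variance proxy $K\lambda$. Those of $b-z$ and $b-g_0$ have proxy $K\lambda/\sigma^2$.

The variable $|z^2-\omega|^2$ has mean $2\gamma^2$. By the Gaussian Poincaré inequality, its variance is $O(n\lambda^3)$. Also $|b^2-z^2|\le\|b-z\|_4\|b+z\|_4=o_{\mathbb P}(\gamma)$. Therefore
$$|a|^2/\gamma^2\to2\quad\text{in probability},\qquad \sum_ia_i^4=O_{\mathbb P}(n\lambda^4). \tag{11}$$

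We test a sample $x$ with the statistic $\Phi=a\cdot(x-g_0)$. We show that $\Phi/\gamma^2$ tends in probability to $\kappa$ for a posterior sample, and to $2\kappa/3$ for a TMPD sample. The two joint laws of $(x,y)$ have the same $y$-marginal, so this proves $\varepsilon(\sigma)\to1$.

**The statistic under the posterior.** Here $x-g_0=(I+\Omega)^{-1}(x-z)$. The matrix $\Omega\circ\Omega$ is positive semidefinite with trace $\gamma^2$, so
$$\mathbb E\Phi=\kappa\operatorname{tr}\big((I+\Omega)^{-1}(\Omega\circ\Omega)\big)=\kappa\gamma^2(1+o(1)).$$
The Poincaré inequality for $(x,w)$ gives $\operatorname{Var}\Phi\le K\,\mathbb E[|a|^2+\xi^\top\Omega\xi]$, where
$$\xi=2z\circ x+2(\Omega x)\circ x-2b\circ g_0-(I+\Omega)^{-1}a .$$
The last two vectors have mean squared norm $O(\gamma^2)$. For $v=z\circ x$ we have $\mathbb E\,v^\top\Omega v=\gamma^2$. For $v=(\Omega x)\circ x$,
$$\mathbb E\,v^\top\Omega v=\sum_i\omega_i(\Omega^2)_{ii}+\omega^\top\Omega\omega+\sum_{i,j}\Omega_{ij}^3+(\mathbb Ex_1^4-3)\sum_i\omega_i^3=O(\gamma^2).$$
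Thus $\operatorname{Var}\Phi=O(\gamma^2)$, and $\Phi/\gamma^2\to\kappa$.

**The TMPD dynamics.** The matrix $C_s$ is diagonal. Denote its entries by $C_i$, and let $\tau_i=\partial_{\theta_i}C_i$ be the conditional third central moments. Strong log-concavity gives
$$C_i\le K(1+s)^{-1},\qquad |\tau_i|\le K(1+s)^{-3/2}.$$
Let $g=H^\top S^{-1}(y-Hm)$, whose initial value is $g_0$, and let $\hat x=m+Cg$. Then $g=b-\Omega\hat x$.

Under TMPD, $dW=d\tilde B+Cg\,ds$ for a Brownian motion $\tilde B$. Gronwall's inequality applied to $dm=C\,d\tilde B+C^2g\,ds$ shows that $m$ and $g$ stay bounded. So no mass is lost, and $\hat x$ moves from $g_0$ to the output.

Put $\tilde\Omega=H^\top S^{-1}H=\Omega(I+C\Omega)^{-1}$. Itô's formula for $\hat x=m+Cg$, together with $dg=-\Omega\,d\hat x$, yields
$$d\hat x=(I-C\tilde\Omega)\,dJ,\qquad dg=-\tilde\Omega\,dJ,$$
$$dJ_i=(C_i+\tau_ig_i)\,d\tilde B_i+e_i\,ds,\qquad e_i=\tau_iC_i(g_i^2-\tilde\Omega_{ii})-\tau_i^2g_i\tilde\Omega_{ii}. \tag{12}$$
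We have $(1-K\sigma^{-2})\Omega\preceq\tilde\Omega\preceq\Omega$. In particular, each row of $\tilde\Omega$ has squared norm at most $K\lambda/\sigma^2$.

**The vector $g$ stays close to $b$.** Stop when $\|g\|_\infty\ge1$ or $\|g\|_4^2\ge\sigma^{1/2}\gamma$. Until then, $|e|\le K(1+s)^{-5/2}\sigma^{1/2}\gamma$.

The accumulated drift of $g$ therefore has Euclidean norm at most $K\sigma^{-3/2}\gamma$. Its maximum norm is at most $K\sigma^{-1/2}\lambda^{1/2}\gamma\le K\sigma^{-1/2}$. Since $\|v\|_4^2\le|v|\,\|v\|_\infty$, its squared $\ell^4$ norm is $o(\gamma)$.

Each coordinate of the martingale part of $g$ has quadratic variation at most $K\lambda/\sigma^2$, so its running maximum is sub-Gaussian at that scale. Also $\lambda\log n\to0$. Hence, up to the stopping time,
$$\sup_s\|g_s\|_\infty=o_{\mathbb P}(1),\qquad \sup_s\|g_s-b\|_4^2=o_{\mathbb P}(\gamma). \tag{13}$$
As $\|b\|_4^2=O_{\mathbb P}(\gamma)$, the stopping time is infinite with probability tending to one.

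**The statistic under TMPD.** We have $\Phi=\int a^\top(I-C\tilde\Omega)\,dJ$, and its martingale part is $O_{\mathbb P}(\gamma)$. By (13), $\sup_s|g^2-\operatorname{diag}\tilde\Omega-a|=o_{\mathbb P}(\gamma)$. So (12) gives
$$\Phi=\sum_ia_i^2U_i+o_{\mathbb P}(\gamma^2),\qquad U_i=\int\tau_iC_i\,ds .$$

Under the unconditional law $P$, the $U_i$ are bounded and i.i.d. Itô's formula for $m_i^3$ and for $m_iC_i$ gives
$$\kappa=3\,\mathbb E\int m_iC_i^2\,ds=3\,\mathbb EU_i .$$
Fix $t>0$ and $y$. By Hoeffding's inequality, the event $|\sum_ia_i^2(U_i-\kappa/3)|>t\gamma^2$ has $P$-probability at most $2\exp(-t^2\gamma^4/(K\sum_ia_i^4))$. By (11), this exponent is at least of order $n$ in probability.

Under TMPD, $\sup_s|g_s|^2\le\sqrt n\,\sup_s\|g_s\|_4^2=O_{\mathbb P}(n\lambda)$, so $\log\mathcal E=O_{\mathbb P}(n\lambda)$. For any event $E$,
$$Q^y_{f^\star}(E)\le Q^y_{f^\star}\big(\log\mathcal E>n\sqrt\lambda\big)+e^{n\sqrt\lambda}P(E).$$
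Since $\lambda\to0$, the event above has vanishing probability under TMPD too. With (11), we conclude that $\Phi/\gamma^2\to2\kappa/3$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 4

A translation-invariant field with trivial tail is ergodic, which gives the first condition in (c). By Appendix B.2, it remains to prove that $\chi\to0$. Centring does not change $C_s$, so we work with pixels in $[-1,1]$. Fix $\delta>0$ and $0<s_0<s_1$. In the first three steps, fix $s\in[s_0,s_1]$ and condition on the true image $x$.

**Good squares.** Let $B$ be a square of side $r$. For a function $\rho$ with $|\log\rho|\le\beta r$, let $\nu^\rho$ be the probability measure proportional to
$$\rho(x')\,e^{\theta_B\cdot x'-s|x'|^2/2}\mu_B(dx').$$
Call $B$ *good* if $r^{-2}\,\mathbb E_{\nu^\rho}[x_B\cdot x']$ varies by at most $3\delta$ as $\rho$ varies. Given $x$, this depends only on $\theta_B$.

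Fix an integer $k\ge2$ with $k^{-2}\le\delta/2$, and let $B'\subset B$ be a square of side $r/k$. We claim that, given $\theta_{B'}$, the square $B$ is good with probability at least some $p=p(\beta,\delta,s_0)>0$.

Let $v=x\mathbf 1_{B\setminus B'}/r$. Then $|v|\le1$, which is where planarity is used. We can therefore write $\theta_B=\theta'+tv$ with $t\sim\mathcal N(0,s)$ independent of $\theta'$, and $\theta'$ determines $\theta_{B'}$. Given $\theta'$, set
$$F_\rho(t)=\frac1r\log\int\rho(x')\,e^{(\theta'+tv)\cdot x'-s|x'|^2/2}\mu_B(dx').$$
These functions are convex, with $|F_\rho'|\le1$ and $|F_\rho-F_1|\le\beta$. Moreover, $F_\rho'(t)$ is within $\delta/2$ of $r^{-2}\,\mathbb E_{\nu^\rho}[x_B\cdot x']$. With $T=4\beta/\delta$, convexity gives
$$F_1'(t-T)-\delta/2\le F_\rho'(t)\le F_1'(t+T)+\delta/2 .$$
So $B$ is good unless $F_1'(t+T)-F_1'(t-T)>\delta$. This difference is nonnegative and has integral at most $4T$. The exceptional values of $t$ thus have Lebesgue measure at most $4T/\delta$. The claim follows with $p=\mathbb P(|\mathcal N(0,s_0)|>2T/\delta)$.

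**Covering the image.** Tile the image by nested grids of squares with sides $1,k,\dots,k^J$, where $(1-p)^J\le\delta$. Discard the $o(n)$ pixels left over at the border.

Apply the claim successively to the squares containing a given pixel. The probability that none of them is good is at most $\delta$. Distinct squares of side $k^J$ carry independent noise. By Hoeffding's inequality, for large $n$, good squares cover all but $3\delta n$ pixels outside an event $E_s$ of probability at most $e^{-cn}$. The constant $c>0$ does not depend on $x$ or on $s\in[s_0,s_1]$.

**Bounding the covariance.** Let $x'$ be drawn from the denoising posterior given $\theta_s$. Put $Z=x\cdot x'$ and $Z_B=x_B\cdot x'_B$.

By (B), the law of $x'_B$ given the other coordinates of $x'$ is one of the measures $\nu^\rho$. For good $B$ this gives $|\operatorname{Cov}(Z_B,Z-Z_B)|\le3\delta|B|n$. Also $\operatorname{Var}Z_B\le|B|^2$.

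The maximal good squares are disjoint. Summing over them and over the uncovered pixels, we get, outside $E_s$ and for large $n$,
$$x^\top C_sx=\operatorname{Var}Z\le3\delta n^2+k^{2J}n+3\delta n^2\le7\delta n^2 .$$

**Integrating over noise levels.** Now average over $x$. Since $\|C_s\|^2\le\operatorname{tr}C_s^2\le\mathbb E[x^\top C_sx\,|\,\theta_s]$, we obtain
$$\|C_s\|\le n\sqrt{7\delta}+n\,\mathbb P(E_s|\theta_s)^{1/2},\qquad s\in[s_0,s_1].$$
Outside this interval we use $\|C_s\|\le n$. We also have $\operatorname{tr}C_s^2\le n^2$ and
$$\int_0^{s_0}\mathbb E\operatorname{tr}C_s^2\,ds=\mathbb E|m_{s_0}-m_0|^2,\qquad \int_s^\infty\mathbb E\operatorname{tr}C_r^2\,dr=\mathbb E\operatorname{tr}C_s\le n\min(1,1/s).$$
By (9),
$$\limsup_{n\to\infty}\frac\chi2\le\sqrt{7\delta}+\frac1{s_1}+\limsup_{n\to\infty}\frac{\mathbb E|m_{s_0}-m_0|^2}n . \tag{14}$$

To bound the last term, extend the noisy observation to all of $\mathbb Z^2$, and let $B$ be a square centred at pixel $i$. Revealing $x_{B^c}$ can only increase the variance of the conditional mean of $x_i$. Given $x_{B^c}$, only $\theta_B$ is informative. By Pinsker's inequality,
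$$\mathbb E(m_{s_0,i}-m_{0,i})^2\le\operatorname{Var}\mathbb E[x_i|x_{B^c}]+2I(x_B;\theta_B\,|\,x_{B^c})\le\operatorname{Var}\mathbb E[x_i|x_{B^c}]+s_0|B| .$$
The variance on the right does not depend on $i$. It tends to zero as $B$ grows, by reverse martingale convergence and tail triviality.

In (14), let $\delta\to0$, $s_1\to\infty$ and $s_0\to0$, and then let $B$ grow. This proves $\chi\to0$. ∎
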